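# A PROJECTION METHOD WITH A DYNAMIC STEPSIZE AND POLYLOGARITHMIC COMPLEXITY FOR SPLIT EQUALITY PROBLEMS OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a dynamic stepsize for a projection method for the consistent split equality problem in Hilbert spaces, when both operators map into a space of finite dimension $m$. For arbitrary closed convex sets, the method reaches a residual below $\varepsilon$ in $O(\log^m(1/\varepsilon))$ iterations, and its best iterates converge strongly. No regularity condition, linesearch or operator norm is needed, but the implied constant grows very fast with $m$. The same bound holds for gradient descent on every convex function on $\mathbb R^m$ that is bounded below and has a Lipschitz gradient. We prove that the exponent $m$ is optimal among deterministic stepsize rules that keep the iterates uniformly bounded on normalized problems.

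**Keywords.** Split equality problem; Dynamic stepsize; Projection method; Gradient descent; Iteration complexity.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators into a third real Hilbert space. The split equality problem (SEP) of Moudafi [1] asks for

$$x\in C,\ y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. We assume throughout that the solution set $\Gamma$ of (1.1) is nonempty.

Write $r_k=Ax_k-By_k$. The basic method for (1.1) is the simultaneous iteration [3]

$$\begin{cases}x_{k+1}=P_C(x_k-\lambda_kA^*r_k),\\ y_{k+1}=P_Q(y_k+\lambda_kB^*r_k).\end{cases} \tag{1.2}$$

In 2015, Dong, He and Zhao [4] and Vuong, Strodiot and Nguyen [5] introduced dynamic stepsizes, which need neither operator norms nor a linesearch. In 2020, Zhong, Peng, Dong and Qin [6] combined the stepsize

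$$\lambda_k=\gamma\frac{\|r_k\|^2}{\|A^*r_k\|^2+\|B^*r_k\|^2},\qquad\gamma\in(0,1), \tag{1.3}$$

with reflections. They proved weak convergence and asked whether the convergence is linear.

The known linear rates for methods of this type assume bounded linear regularity or a related condition [7, 8, 9]. Without it, the method of [6] is not linearly convergent even for a parabola and a line (Example 4.1). This leaves a broader question: *how close to linear convergence can a dynamic stepsize come when nothing is assumed about the convex sets?*

Related questions have been studied for gradient descent. Predetermined stepsizes improve the polynomial rate on smooth convex functions [10]; see [11, 12] for lower bounds. Polylogarithmic bounds are known under structural assumptions. Kelner et al. [13] nested long and short steps to minimize sums of well-conditioned functions acting on orthogonal subspaces. Davis, Drusvyatskiy and Jiang [14] obtained a local, nearly linear rate under fourth-order growth and a constant rank condition. For general convex functions in fixed dimension, cutting-plane methods need only $O(\log(1/\varepsilon))$ evaluations [15], and versions with little memory need a power of this number [16]. Those methods, however, choose their query points freely, whereas a stepsize rule controls one scalar per iteration.

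We show that this one scalar suffices for a polylogarithmic bound, with no assumption on structure or growth. We use the iteration

$$\begin{cases}x_k=P_C(u_k),&u_{k+1}=u_k-\lambda_kA^*r_k,\\ y_k=P_Q(v_k),&v_{k+1}=v_k+\lambda_kB^*r_k.\end{cases} \tag{1.4}$$

It differs from (1.2) only in that the step starts from the unprojected point. This is the classical dual gradient, or linearized Bregman, scheme (see [17]); what is new here is the stepsize. For $\dim H_3=m<\infty$, we prove the following.

1. For all $C$ and $Q$, an explicit stepsize rule gives $\|r_k\|<\varepsilon$ within $O(\log^m(1/\varepsilon))$ iterations. The best iterates converge strongly to the solution nearest to $(u_0,v_0)$ (Theorem 3.7).
2. The same rule gives the same bound on the gradient norm in gradient descent, for every convex function on $\mathbb R^m$ that is bounded below and has a Lipschitz gradient (Theorem 3.6).
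3. Every deterministic rule for (1.4) needs order $\log^m(1/\varepsilon)$ iterations on some normalized problem, unless its iterates grow like a power of $1/\varepsilon$ (Theorem 4.3).

To our knowledge, no rate faster than every polynomial was known for stepsize rules in this generality. Our constants are enormous, so the results concern what stepsizes can achieve in principle. We borrow the nesting of long and short steps from [13], geometrically decreasing step lengths from subgradient methods [18], the self-contraction of gradient trajectories from [19], and the resisting oracle from [15].

Section 2 collects three elementary lemmas. Section 3 gives the algorithm and its analysis. Section 4 contains the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

From now on $E:=H_3$ has finite dimension $m\ge1$. This covers all operators of finite rank, since $H_3$ can be replaced by the sum of their ranges. We write

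$$S=C\times Q,\quad G(x,y)=Ax-By,\quad\zeta=(u_0,v_0),\quad z^*=P_\Gamma(\zeta),\quad R=\|\zeta-z^*\|.$$

For $w\in E$, put $z(w)=P_S(\zeta-G^*w)$. We call $w^*$ a *multiplier* if $Gz(w^*)=0$. A multiplier need not exist.

**Lemma 2.1.** *The function $h(w)=\max_{z\in S}\{-\langle w,Gz\rangle-\frac12\|z-\zeta\|^2\}$ is convex, and its gradient $\nabla h(w)=-Gz(w)$ is $(\|A\|^2+\|B\|^2)$-Lipschitz. Moreover, $h(0)-\inf h\le R^2/2$ and*

$$\|z(w)-\zeta\|^2\le R^2+2\|w\|\,\|Gz(w)\|. \tag{2.1}$$

*Proof.* The maximum is attained at $z(w)$, so $-Gz(w)$ is a subgradient of the convex function $h$. It is $\|G\|^2$-Lipschitz in $w$, hence it is the gradient. Clearly $h(0)\le0$. The choice $z=z^*$ gives $h(w)\ge-R^2/2$, which yields both remaining claims. □

Put $w_0=0$ and $w_{k+1}=w_k+\lambda_kr_k$. Then (1.4) reads $(x_k,y_k)=z(w_k)$, so $r_k=-\nabla h(w_k)$. In terms of the step length $\ell_k=\lambda_k\|r_k\|$,

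$$w_{k+1}=w_k+\ell_kd_k,\qquad d_k=-\frac{\nabla h(w_k)}{\|\nabla h(w_k)\|}. \tag{2.2}$$

Up to and including Theorem 3.6, $h$ denotes an *arbitrary* convex function on $E$ that is bounded below and has an $L$-Lipschitz gradient. The lengths $\ell_k$ are positive, and (2.2) terminates if a gradient vanishes. For every $p\in E$,

$$\|w_{t+1}-p\|^2=\|w_t-p\|^2-2\ell_t\langle d_t,p-w_t\rangle+\ell_t^2. \tag{2.3}$$

By convexity,

$$h(p)\le h(w_t)\quad\Longrightarrow\quad\langle d_t,p-w_t\rangle\ge0. \tag{2.4}$$

**Lemma 2.2.** *Suppose that $\sum_{t=a}^{b-1}\ell_t^2\le\Delta^2$, and let $p$ minimize $h$ among $w_a,\dots,w_b$. Then $\|w_b-p\|\le\Delta$, and $\|w_t-p\|\le\|w_a-w_b\|+2\Delta$ for $a\le t\le b$.*

*Proof.* By (2.3) and (2.4), $\|w_t-p\|\le\|w_s-p\|+\Delta$ for $a\le s\le t\le b$. Take first $w_s=p$ and $t=b$, and then take $s=a$. □

**Lemma 2.3.** *Let $p_1,\dots,p_j$ be vectors of norm at most one in a $j$-dimensional space $W$, spanning a parallelepiped of volume at least $1/\beta$. Then $\|x\|\le\beta\sum_i|\langle p_i,x\rangle|$ for all $x\in W$.*

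*Proof.* Write $x=\sum_i\langle p_i,x\rangle p_i^*$, where $(p_i^*)$ is the dual basis. The norm of $p_i^*$ is the volume spanned by the vectors $p_l$, $l\ne i$, divided by the full volume. Hence it is at most $\beta$. □

## 3. Main results

Gradient steps are slow when their directions oscillate near a proper subspace. Our rule reacts by shortening the steps until a direction leaves that subspace, and it takes a long step at that moment. The shortening is carried out by the same rule in a lower dimension.

We first fix constants that depend only on $m$. Let $\eta_0=1$ and $\Lambda_0\equiv0$. For $j=1,\dots,m$ and positive integers $\kappa$, define successively

$$\beta_j=\prod_{i=0}^{j-1}\frac2{\eta_i},\qquad\kappa_j=64j\beta_j,\qquad n_j(\kappa)=\kappa_j(2\kappa+1)^m,$$

$$\Lambda_j(\kappa)=n_j(\kappa)\bigl(1+\Lambda_{j-1}(34n_j(\kappa))\bigr),\qquad\eta_j=\frac1{\Lambda_j(\kappa_j)}.$$

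All these numbers except $\eta_j$ are integers, and $\Lambda_j(\kappa)$ is nondecreasing in $j$ and $\kappa$. Since $\eta_j\le1/\kappa_j$,

$$j\beta_j\eta_j\le\tfrac12\qquad\text{and}\qquad\eta_j\le\tfrac12\eta_i\quad(i<j). \tag{3.1}$$

The lengths $\ell_k$ are produced by two procedures that call each other. Each starts at the current iterate, and no step is ever undone.

**Stage$(W,\Delta,\kappa)$.** Here $W\subseteq E$ is a subspace of dimension $j\ge1$, and $\Delta>0$ is called the *budget*. Put $n=n_j(\kappa)$ and $\ell=\Delta/n$.

- A *round* starts with $V=\{0\}$ and repeats the following $j$ times. Run Search$(V,\ell,n)$. At the index $k$ where it stops, make a *main step* with $\ell_k=\ell$, and replace $V$ by $V+\mathbb R\,P_Wd_k$.
- A *block* consists of $32\beta_jn$ rounds. It is *quiet* if all its iterates, including the last, lie within distance $8\Delta$ of the first.
- The stage runs one block after another. It ends with *success* after the first quiet block, and with *failure* if none of the first $(2\kappa+1)^m$ blocks is quiet.

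**Search$(V,\ell,n)$.** Let $i=\dim V$, and let $a$ be the current index. The search stops at the first index $k\ge a$ such that

$$\operatorname{dist}(d_k,V)\ge\eta_i\qquad\text{or}\qquad\|w_k-w_a\|\ge17n\ell. \tag{3.2}$$

Until then, it runs Stage$(V,\ell/2,34n)$, Stage$(V,\ell/4,\kappa_i)$, Stage$(V,\ell/8,\kappa_i)$, and so on.

At every index, the tests (3.2) of all running searches are made first. The outermost search whose test holds stops, and everything inside it is abandoned. A stage that reaches its end without being abandoned is called *completed*.

A search with $V=\{0\}$ stops at once, and a stage for $W$ calls searches only with $\dim V<\dim W$. Thus the next length is always defined.

**Algorithm 1** A projection method with a dynamic stepsize

**Step 0.** Choose $(u_0,v_0)\in H_1\times H_2$. Set $w_0=0$ and $\Delta=1$.

**Step 1.** Iterate (1.4) and $w_{k+1}=w_k+\lambda_kr_k$ with $\lambda_k=\ell_k/\|r_k\|$, where the lengths are produced by the *outer stage* Stage$(E,\Delta,\kappa_m)$. Terminate if some $r_k$ vanishes.

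**Step 2.** Halve $\Delta$ if the stage succeeded, and double $\Delta$ if it failed. Return to Step 1.

Each iteration applies each of $P_C,P_Q,A,B,A^*,B^*$ once. The lengths depend only on the directions $d_0,\dots,d_k$, so the rule also makes sense for (2.2) with a general $h$.

We shall use the following fact repeatedly. Every step made during a stage for a $j$-dimensional space $W$ satisfies

$$\operatorname{dist}(d_t,W)<\eta_j. \tag{3.3}$$

Indeed, either $W=E$, or the stage belongs to a search that has not stopped.

**Lemma 3.1.** *The steps made during Stage$(W,\Delta,\kappa)$, completed or not, satisfy $\sum\ell_t^2\le\Delta^2$ and $\sum\ell_t\le\Lambda_j(\kappa)\Delta$, where $j=\dim W$.*

*Proof.* The stage has at most $j\cdot32\beta_jn\,(2\kappa+1)^m=n^2/2$ main steps, and at most as many searches. By induction on $j$, and since $\kappa_i\le34n$ for $i<j$, each search contributes at most $\ell^2$ to the first sum and at most $\Lambda_{j-1}(34n)\ell$ to the second. Now use $\ell=\Delta/n$. □

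**Lemma 3.2.** *A completed Stage$(W,\Delta,\kappa)$ whose iterates lie in a ball of radius $\kappa\Delta$ succeeds.*

*Proof.* Suppose that it fails. It then has $M=(2\kappa+1)^m$ blocks, with $M+1$ endpoints. By comparison of volumes, the ball contains at most $M$ points with mutual distances greater than $\Delta$. Hence two endpoints $w_a,w_b$, $a<b$, satisfy $\|w_a-w_b\|\le\Delta$. By Lemmas 3.1 and 2.2, the iterates $w_a,\dots,w_b$ lie in a ball of radius $3\Delta$. The blocks between them are therefore quiet, a contradiction. □

The next lemma is the key estimate. It shows that a quiet block confines a sublevel set of $h$ in all directions of $W$.

**Lemma 3.3.** *Let $w_a,\dots,w_b$ be the quiet block of a successful Stage$(W,\Delta,\kappa)$, and let $j=\dim W$. Then:*

(i) $\|\nabla h(w_a)\|\le16L\Delta$;

(ii) *every $p$ with $h(p)\le\min_{a\le t\le b}h(w_t)$ satisfies*

$$\|p-w_a\|\le2\operatorname{dist}(p-w_a,W)+12j\beta_j\Delta. \tag{3.4}$$

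*Proof.* (i) Otherwise, every gradient in the block differs from $\nabla h(w_a)$ by less than $\frac12\|\nabla h(w_a)\|$. Then $\langle d_t,d_a\rangle\ge\frac12$ throughout the block. The main steps alone have total length at least $32\beta_j\Delta$. Hence $\langle w_b-w_a,d_a\rangle\ge16\beta_j\Delta>8\Delta$, which is impossible.

(ii) Put $Y=\|p-w_a\|$ and $q=\operatorname{dist}(p-w_a,W)$. Summing (2.3) and using Lemma 3.1, we obtain

$$2\sum_{t=a}^{b-1}\ell_t\langle d_t,p-w_t\rangle\le\|w_a-p\|^2-\|w_b-p\|^2+\Delta^2\le16\Delta Y+\Delta^2.$$

By (2.4), all terms on the left are nonnegative. The block has $32\beta_jn$ rounds, and its main steps have length $\Delta/n$. Hence the main steps $t_1<\dots<t_j$ of some round satisfy

$$\sum_{i=1}^j\langle d_{t_i},p-w_{t_i}\rangle\le\frac Y{4\beta_j}+\Delta.$$

These terms are nonnegative and $\|w_{t_i}-w_a\|\le8\Delta$, so

$$\sum_{i=1}^j|\langle d_{t_i},p-w_a\rangle|\le\frac Y{4\beta_j}+9j\Delta. \tag{3.5}$$

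The block has diameter at most $16\Delta<17n\ell$. Thus each of the $j$ searches called by this round stopped through the first condition in (3.2). Put $p_i=P_Wd_{t_i}$ and $V_i=\operatorname{span}\{p_1,\dots,p_i\}$, with $V_0=\{0\}$. By induction on $i$, (3.1) and (3.3) give $\dim V_{i-1}=i-1$ and

$$\operatorname{dist}(p_i,V_{i-1})\ge\eta_{i-1}-\eta_j\ge\tfrac12\eta_{i-1}.$$

So $p_1,\dots,p_j$ span a volume of at least $1/\beta_j$. Lemma 2.3, (3.3), (3.5) and (3.1) now yield

$$Y-q\le\|P_W(p-w_a)\|\le\beta_j\sum_{i=1}^j\bigl(|\langle d_{t_i},p-w_a\rangle|+\eta_jq\bigr)\le\frac Y4+9j\beta_j\Delta+\frac q2.$$

This is (3.4). □

**Lemma 3.4.** *Every completed stage of a search succeeds. Once an outer stage has succeeded, every later completed outer stage succeeds.*

*Proof.* If the first stage of Search$(V,\ell,n)$ is completed, its iterates lie in a ball of radius $17n\ell=34n\cdot\ell/2$. It succeeds by Lemma 3.2.

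It remains to show that a completed Stage$(W,\Delta,\kappa_j)$, $j=\dim W$, succeeds whenever it directly follows a successful stage for $W$ with budget $2\Delta$. Let $w_a,\dots,w_b$ be the quiet block of the earlier stage. Let $w_t$ be an iterate of the later stage, and let $p$ minimize $h$ among $w_a,\dots,w_t$.

The quiet block lies within $16\Delta$ of $w_a$. By (3.3) and Lemma 3.1, the later stage moves by at most $\eta_j\Lambda_j(\kappa_j)\Delta=\Delta$ orthogonally to $W$. Hence $\operatorname{dist}(p-w_a,W)\le17\Delta$, and (3.4), with budget $2\Delta$, gives

$$\|p-w_a\|\le(34+24j\beta_j)\Delta.$$

By Lemmas 3.1 and 2.2, $\|w_t-p\|\le\sqrt5\,\Delta$. Thus $\|w_t-w_a\|\le(37+24j\beta_j)\Delta\le\kappa_j\Delta$, and Lemma 3.2 applies. □

In what follows, $\Lambda=\Lambda_m(\kappa_m)$.

**Lemma 3.5.** *Suppose that $\|\nabla h(w_t)\|\ge\varepsilon>0$ for all $t<k$. Let $p$ satisfy $\|\nabla h(p)\|\le\varepsilon/(2\Lambda)$, and put $\bar\Delta=\max\{1,2\|p\|\}$. Then every stage begun by index $k$ has budget at most $\bar\Delta$, and*

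$$\sum_{t<k}\ell_t\le3\Lambda\bar\Delta,\qquad\max_{t\le k}\|w_t\|\le4\bar\Delta.$$

*Proof.* For $t<k$, monotonicity of $\nabla h$ gives $\langle d_t,p-w_t\rangle\ge-\|p-w_t\|/(2\Lambda)$. Hence, by (2.3),

$$\|w_{t+1}-p\|^2\le\Bigl(\|w_t-p\|+\frac{\ell_t}{2\Lambda}\Bigr)^2+\ell_t^2.$$

Induction and the triangle inequality in $\mathbb R^2$ yield

$$\|w_t-p\|\le\Bigl(\|p\|^2+\sum_{s<t}\ell_s^2\Bigr)^{1/2}+\frac1{2\Lambda}\sum_{s<t}\ell_s\qquad(t\le k). \tag{3.6}$$

By Lemma 3.4, the outer budgets double until the first success and are halved from then on. Consider an outer stage that is completed by index $k$, is preceded only by failures, and has budget $\Delta\ge\|p\|$. Up to its end, Lemma 3.1 gives $\sum\ell_s^2\le\frac43\Delta^2$ and $\sum\ell_s\le2\Lambda\Delta$. By (3.6), its iterates lie within $3\Delta$ of $p$, so it succeeds by Lemma 3.2. Thus only budgets smaller than $\|p\|$ are doubled, which proves the first claim.

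The outer budgets therefore have sum at most $3\bar\Delta$, and their squares have sum at most $\frac53\bar\Delta^2$. The other two claims follow from Lemma 3.1 and (3.6). □

**Theorem 3.6.** *Let $h$ be a convex function on an $m$-dimensional Euclidean space, with $L$-Lipschitz gradient and $F:=h(0)-\inf h<\infty$. Let $\{w_k\}$ be generated by (2.2) from $w_0=0$, with the lengths of Algorithm 1. There is a constant $c_m$, depending only on $m$, such that the following hold.*

(i) *For every $\varepsilon>0$, we have $\|\nabla h(w_k)\|<\varepsilon$ for some*

$$k\le c_m\log^m\Bigl(2+\frac{L+F}\varepsilon\Bigr).$$

(ii) *If the sequence is infinite and $\varepsilon_k=\min_{t\le k}\|\nabla h(w_t)\|$, then $\varepsilon_k\max_{t\le k}\|w_t\|\to0$.*

(iii) *If $h$ has a minimizer $w^*$, then $\|w_k\|\le\max\{4,8\|w^*\|\}$ for all $k$, and $\{w_k\}$ terminates at or converges to a minimizer.*

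*Proof.* Given $p_0\in E$ and $\varepsilon>0$, let $p$ minimize the coercive function $h+\frac\varepsilon{2\Lambda}\|\cdot-p_0\|$. Then

$$\|\nabla h(p)\|\le\frac\varepsilon{2\Lambda},\qquad\|p\|\le\|p_0\|+\frac{2\Lambda}\varepsilon\bigl(h(p_0)-\inf h\bigr). \tag{3.7}$$

(i) Suppose that $\|\nabla h(w_t)\|\ge\varepsilon$ for all $t<k$, and consider the first $k$ steps. By Lemma 3.5 and (3.7) with $p_0=0$, all budgets are at most $\bar\Delta=\max\{1,4\Lambda F/\varepsilon\}$. By Lemma 3.3(i), every successful stage has budget at least $\varepsilon/(16L)$. Put

$$J=2+\log_2\bar\Delta+\log_2\max\{1,16L\bar\Delta/\varepsilon\}.$$

Lemma 3.4 shows that each search runs at most $J$ stages, and that there are at most $J$ outer stages.

We claim that Stage$(W,\Delta,\kappa)$ with $\dim W=j$ makes at most $c(m,j,\kappa)J^{j-1}$ steps. It has at most $n^2/2$ main steps and at most $n^2/2$ searches, where $n=n_j(\kappa)$. For $j=1$, the searches make no steps. For $j>1$, each search runs at most $J$ stages, of dimension $i<j$ and with third argument $34n$ or $\kappa_i$. The claim follows by induction on $j$.

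Hence $k\le c(m,m,\kappa_m)J^m$. Finally, $J$ is at most $\log(2+(L+F)/\varepsilon)$ times a constant depending on $m$.

(ii) By (i), $\varepsilon_k\to0$. Lemma 3.5 and (3.7), with $\varepsilon=\varepsilon_k$, give

$$\limsup_{k\to\infty}\ \varepsilon_k\max_{t\le k}\|w_t\|\le16\Lambda\bigl(h(p_0)-\inf h\bigr).$$

The point $p_0$ is arbitrary, so the limit is zero.

(iii) Lemma 3.5 with $p=w^*$ gives the bound and shows that $\sum\ell_t<\infty$. An infinite sequence therefore converges, and its limit is a zero of $\nabla h$ by (i). □

We now return to the SEP.

**Theorem 3.7.** *Assume that $\Gamma\ne\emptyset$ and $\dim H_3=m<\infty$. For every $\varepsilon>0$, Algorithm 1 produces $(x_k,y_k)\in C\times Q$ with $\|Ax_k-By_k\|<\varepsilon$ for some*

$$k\le c_m\log^m\Bigl(2+\frac{\|A\|^2+\|B\|^2+R^2}\varepsilon\Bigr).$$

*If the algorithm terminates, it does so at $z^*$. Otherwise, let $\hat z_k$ be a pair with the least residual among $(x_t,y_t)$, $t\le k$. Then $\hat z_k\to z^*$ strongly. If in addition a multiplier exists, the whole sequence $\{(x_k,y_k)\}$ converges strongly to $z^*$.*

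*Proof.* The bound follows from Lemma 2.1 and Theorem 3.6(i). If $Gz(w)=0$, then $z(w)\in\Gamma$, and (2.1) forces $z(w)=z^*$. This proves the claim on termination. Together with Theorem 3.6(iii) and the continuity of $z(\cdot)$, it also proves the last claim.

By (2.1) and Theorem 3.6(ii), $\limsup\|\hat z_k-\zeta\|\le R$. Since $\hat z_k\in S$ and $G\hat z_k\to0$, every weak cluster point of $\{\hat z_k\}$ lies in $\Gamma$. It is also within distance $R$ of $\zeta$, so it equals $z^*$. Thus $\hat z_k\rightharpoonup z^*$ and $\|\hat z_k-\zeta\|\to\|z^*-\zeta\|$, which gives strong convergence. □

**Remark 3.8.** The best residual is thus $O(\exp(-ck^{1/m}))$, where $c>0$ depends only on $m$. Suppose that an error bound $\operatorname{dist}(z,\Gamma)\le\mathrm{const}\cdot\|Gz\|^\theta$, with some $\theta>0$, holds on each bounded subset of $S$. Then $\operatorname{dist}(\hat z_k,\Gamma)=O(\exp(-c\theta k^{1/m}))$. By the Łojasiewicz inequality, this applies to all semialgebraic $C$ and $Q$ in finite dimensions, however degenerate the problem is.

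## 4. Worst-case examples

The constants of Algorithm 1 rule out numerical tests, so we compare stepsizes on analytic examples. The first concerns the stepsize (1.3).

**Example 4.1.** Let $C=\{(s,t)\in\mathbb R^2:t\ge s^2\}$, $A(s,t)=t$, $Q=\{0\}\subset\mathbb R$ and $B=0$. The only solution is the origin. Run Algorithm 1 of [6] from $y_0=0$ and $x_0=(s_0,t_0)$, where $s_0\ne0$ and $\|x_0\|\le1/24$. By [6, Lemma 3.2 and Theorem 3.4], $\|x_k\|$ decreases to zero.

Here $s_{k+1}=s_k+\alpha(\hat s_k-s_k)$, where $\alpha\in(0,2)$ and $\hat s_k$ is the first coordinate of $P_C(s_k,(1-2\gamma)t_k)$. Put

$$e_k=\operatorname{dist}(x_k,C)+2|Ax_k|\le3\|x_k\|\le\tfrac18.$$

The point being projected is within distance $e_k$ of $C$, and the normal to $C$ at $(s,s^2)$ is $(2s,-1)$. Hence $|\hat s_k-s_k|\le2|s_k|e_k$, so $|s_{k+1}|\ge(1-4e_k)|s_k|$. Since $s_k\to0$, we must have $\sum e_k=\infty$.

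Thus neither $e_k$ nor $x_k$ converges linearly. The best iterates of our Algorithm 1 do converge linearly here, by Remark 3.8 with $m=1$.

We now show that the exponent $m$ cannot be lowered. A *deterministic rule* for $w_{t+1}=w_t-\lambda_t\nabla h(w_t)$, $w_0=0$, chooses $\lambda_t\in\mathbb R$ as an arbitrary function of $h(w_s)$ and $\nabla h(w_s)$, $s\le t$. A deterministic rule for (1.4) chooses $\lambda_t$ as an arbitrary function of $A$, $B$, $\zeta$ and $(x_s,y_s)$, $s\le t$. Both may depend on the target accuracy.

**Lemma 4.2.** *There are $\tau\in(0,1/8]$, $q\ge1$ and $J_0$, depending only on $m$, with the following property. Let $J\ge J_0$ be an integer and $\delta=\tau^{2J}$. For every deterministic rule, there is a convex function $h$ on $\mathbb R^m$, with $(\delta^2/5)$-Lipschitz gradient and a minimizer in the unit ball, such that*

$$\|\nabla h(w_t)\|>\delta^q\qquad\text{whenever }t<J^m\text{ and }\max_{s\le t}\|w_s\|\le1/\delta.$$

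*Proof.* **Scales.** For $i=1,\dots,m$, fix a smooth function $\varphi_i$ on $\mathbb R^i$ with compact support in $(-\frac12,\frac12)^i$ and with $\varphi_i(\xi)=\xi_i$ on $[-\frac14,\frac14]^i$. Choose $\tau\le1/8$ so that $\tau\|\nabla\varphi_i\|$ and $\tau\|\nabla^2\varphi_i\|$ are at most $1/(2m)$ everywhere. Put $N=J^m$, and choose $J_0$ so that $\tau^J\le1/(8N)$ for $J\ge J_0$. Let

$$D_1=1,\quad D_i=\delta^{-2m-3}D_{i-1}^3,\quad D=\operatorname{diag}(D_1,\dots,D_m),\quad\mu=\frac{\delta^2}{8D_m^2}.$$

We shall take

$$h(w)=\mu\,g(Dw),\qquad g(\xi)=\tfrac12\|\xi\|^2+\sum_{i=1}^m\phi_i(\xi_1,\dots,\xi_i).$$

The functions $\phi_i$ are initially zero and are built while the rule runs. Write $\xi^t=Dw_t$, and let $\xi_{<i}$ and $\xi_{\le i}$ denote the first $i-1$ and the first $i$ coordinates of $\xi$. The construction ends as soon as $t=N$ or $\|w_t\|>1/\delta$.

**Construction.** We keep a stack of open *episodes*, at most one of each level $1,\dots,m$. An episode of level $i$ opened at time $t_0$ has a fixed anchor $p=\xi^{t_0}_{<i}$. It also has a center $a$ and a radius $\rho$, initially $a=0$ and $\rho=\delta^{i-1}$. An episode of level 1 is opened at time 0.

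At time $t$, we test the open episode of highest level, say $i$. It is *hit* if

$$|\xi^t_i-a|<\rho\Bigl(1-\frac t{2N}\Bigr).$$

If it is not hit, nothing changes. At its $(J+1)$-st hit, it is closed. At each of its first $J$ hits, we do the following.

- Let $\sigma=1$ if $\xi_i^t\ge a$, and $\sigma=-1$ otherwise. Add to $\phi_i$ the *bump* $\sigma\tau\rho^2\varphi_i\bigl((\xi_{\le i}-(p,a))/\rho\bigr)$.
- Replace $(a,\rho)$ by $(a-\sigma\tau\rho,\ \tau\rho)$.
- If $i<m$, open a child episode of level $i+1$, and test it at the same time $t$.

We then give the rule the value and gradient of the current $h$ at $w_t$. Every radius at level $i$ satisfies

$$\rho\ge\tau^J\delta^{i-1}\ge8N\delta^i. \tag{4.1}$$

**Invariants.** We claim that, after time $t$ has been processed, every open episode satisfies:

(a) $\|\xi^s_{<i}-p\|_\infty\ge2\delta^{i-1}$ for $s<t_0$;

(b) $|\xi^s_i-a|\ge\rho(1-s/(2N))$ for $t_0\le s\le t$;

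(c) $|\partial_ig(\xi^t)|\ge\delta^i$;

(d) $\|\xi^s_{<i}-p\|_\infty\le(s-t_0)\delta^m/N\le\delta^i$ for $t_0\le s\le t$, and also for $s=t+1$ if the construction continues.

We argue by induction on $t$.

For (a), let a hit at level $i$ open a child at time $t$. By (b) and (4.1), the earlier iterates of the parent episode differ from $\xi^t$ by at least $\rho/(2N)\ge2\delta^i$ in coordinate $i$. By (a) and (d) for the parent, the iterates preceding the parent differ from $\xi^t$ by at least $2\delta^{i-1}-\delta^i\ge2\delta^i$ in one of the first $i-1$ coordinates. This is (a) for the child.

For (b), there is nothing to prove if the episode is tested and not hit. After a bump is added, $\xi_i^t$ is at distance at least $\tau\rho$ from the new center, where $\rho$ is the old radius. The earlier iterates of the episode are at distance at least $\rho/2-\tau\rho\ge\tau\rho$ from it in coordinate $i$. Finally, an open episode that is not tested had a child opened at its last hit $t'<t$. By (d) for this child and (4.1),

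$$|\xi^t_i-a|\ge|\xi^{t'}_i-a|-\delta^{i+1}\ge\rho-\delta^{i+1}\ge\rho\Bigl(1-\frac t{2N}\Bigr).$$

Before proving (c), we record the structure of $g$. By (a) and (b), each new bump vanishes near all earlier iterates. Hence all earlier answers remain valid. By (a), bumps from different episodes of the same level have disjoint supports. Within an episode, the support of each bump lies in the cubes where the preceding bumps are affine, because $\tau/(1-\tau)+\tau/2<1/4$. Consequently,

$$\|\nabla^2\phi_i\|\le\frac1{2m},\qquad\|\nabla\phi_i\|\le\frac{\delta^{i-1}}m,\qquad\tfrac12I\preceq\nabla^2g\preceq\tfrac32I. \tag{4.2}$$

For (c), consider the function $\psi(x)=x+\partial_i\phi_i(\xi^t_{<i},x)$. By (a) and (d), only bumps of the present episode contribute to it. By (d) and (4.1), all of them are affine near $(\xi_{<i}^t,a)$. Their slopes in coordinate $i$ add up to $-a$, so $\psi(a)=0$. Since $\psi'\ge\frac12$, (b) gives $|\psi(\xi^t_i)|\ge\rho/4\ge2\delta^i$. The functions $\phi_l$ with $l>i$ change $\partial_ig$ by at most $\delta^i$, and those with $l<i$ do not depend on $\xi_i$. This proves (c).

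For (d), note that

$$\xi^{t+1}_l-\xi^t_l=-\lambda_t\mu D_l^2\,\partial_lg(\xi^t)\qquad(l=1,\dots,m).$$

If the construction continues, then $|\xi_i^{t+1}-\xi_i^t|\le2D_i/\delta$. So (c) gives $|\lambda_t|\mu\le2/(D_i\delta^{m+1})$. By (4.2), $|\partial_lg(\xi^t)|\le D_l/\delta+1\le2D_l/\delta$. Therefore, for $l<i$,

$$|\xi^{t+1}_l-\xi^t_l|\le\frac{4D_{i-1}^3}{D_i\delta^{m+2}}=4\delta^{m+1}\le\frac{\delta^m}N.$$

This completes the induction.

**Counting.** Consecutive hits of an episode of level $i$ are at least $J^{m-i}$ time units apart. This is clear for $i=m$. For $i<m$, it follows by downward induction, because the child must receive $J+1$ hits before its parent is tested again.

Hence the episode of level 1 is not closed before time $J^m$. By (c), $\|\nabla h(w_t)\|\ge\mu\delta$ at all processed times. Since $D_m$ is a fixed power of $1/\delta$, we have $\mu\delta>\delta^q$ for some $q$ depending only on $m$.

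By (4.2), $h$ is strongly convex, and $\nabla h$ is Lipschitz with constant $\frac32\mu D_m^2\le\delta^2/5$. Its minimizer satisfies $\|w^*\|\le\|Dw^*\|\le\sum_i\sup\|\nabla\phi_i\|\le1$. □

Lemma 4.2 shows that the exponent in Theorem 3.6 is sharp for deterministic rules with bounded iterates. We next transfer this to the SEP. Call a problem *normalized* if $\|A\|=\|B\|=1$, $\zeta=0$, $R\le2$, and it has a multiplier of norm at most one.

**Theorem 4.3.** *For every $m\ge1$, there is $c>0$ such that the following holds for all sufficiently small $\varepsilon>0$. For every deterministic rule for (1.4), there is a normalized SEP with $H_1=\mathbb R^{m+1}$ and $H_2=H_3=\mathbb R^m$ on which*

$$\|Ax_k-By_k\|\le\varepsilon\quad\text{and}\quad\max_{t\le k}\|w_t\|\le\varepsilon^{-c}\qquad\Longrightarrow\qquad k\ge c\log^m(1/\varepsilon).$$

*Proof.* Let $J$ be the largest integer with $\tau^{2Jq}\ge\varepsilon$, and put $\delta=\tau^{2J}$ and $K=1/\delta$. Then $J$ is of order $\log(1/\varepsilon)$, and $K\ge\varepsilon^{-1/(2q)}$.

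We first realize as an SEP any convex function $h$ that has a minimizer $w^*$ in the unit ball and an $L$-Lipschitz gradient, where $L=1/(5K^2)$. For $\|w\|\le K$, put

$$p=\nabla h(w),\qquad e=\langle w,p\rangle-h(w)+h(0),\qquad s=\sqrt{2+2e-\|p\|^2},\qquad\pi(w)=(p,s).$$

Here $\|p\|\le L(K+1)\le1$ and $0\le e\le LK^2/2=1/10$. Thus $s\ge1$ and $\|\pi(w)\|^2=2+2e\le4$. Let $C$ be the closed convex hull of these points $\pi(w)$. We claim that

$$P_C(w,0)=\pi(w)\qquad(\|w\|\le K). \tag{4.3}$$

Let $p',e',s',\pi'$ correspond to a second point $w'$. By [20, Theorem 2.1.5],

$$e'-e-\langle w,p'-p\rangle=h(w)-h(w')-\langle p',w-w'\rangle\ge\frac1{2L}\|p'-p\|^2. \tag{4.4}$$

This inequality and its counterpart with $w,w'$ exchanged give $|e'-e|\le K\|p'-p\|$. Since $s,s'\ge1$, it follows that $|s'-s|\le(K+1)\|p'-p\|$. Hence $\|\pi'-\pi\|^2\le5K^2\|p'-p\|^2=\|p'-p\|^2/L$. Using (4.4) again, we get

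$$\langle(w,0)-\pi,\pi'-\pi\rangle=\langle w,p'-p\rangle-(e'-e)+\tfrac12\|\pi'-\pi\|^2\le0.$$

This inequality extends to all points of $C$ in place of $\pi'$, which proves (4.3).

Take $A(p,s)=-p$, $B=I$, $Q=\{0\}$ and $\zeta=0$. Then $w^*$ is a multiplier and $(\pi(w^*),0)$ is a solution, so the problem is normalized. In (1.4) we have $u_t=(w_t,0)$ and $y_t=0$. As long as $\|w_t\|\le K$, (4.3) gives $x_t=\pi(w_t)$ and $r_t=-\nabla h(w_t)$.

The point $\pi(w_t)$ is determined by $w_t$, $h(w_t)$, $\nabla h(w_t)$ and $h(w_0)$. The given rule therefore induces a deterministic rule for gradient descent. Apply Lemma 4.2 to the induced rule, and build the SEP from the resulting $h$. If $\max_{t\le k}\|w_t\|\le K$ and $k<J^m$, then $\|r_k\|>\delta^q\ge\varepsilon$. □

By Theorem 3.6(iii), Algorithm 1 satisfies $\|w_t\|\le8$ on every normalized problem. It is therefore covered by Theorem 4.3, and its worst-case iteration count on these problems has exact order $\log^m(1/\varepsilon)$.

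## 5. The conclusion

When $\dim H_3=m<\infty$, the choice of stepsize alone lets the projection method (1.4) reach residual $\varepsilon$ on every consistent SEP in $O(\log^m(1/\varepsilon))$ iterations. This order is optimal among deterministic rules whose iterates are uniformly bounded on normalized problems. Within that class, a linear rate for the best residual that is uniform over all normalized problems exists exactly when $m=1$.

Three questions remain. We do not know whether rules with very long excursions can beat the exponent $m$, or whether similar rules exist for (1.2) and for the reflected iteration of [6]. It is also open how far the constant $c_m$ can be reduced, which would decide whether the idea is useful in computation.
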